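# PSPACE-Hardness of Approximation with Tight Exponents for Globally Constrained Multi-Agent Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that draw on a common resource must coordinate, even if they are independent in every other respect. De Nijs and Stuckey proved that doing so optimally, in a finite-horizon constrained multi-agent Markov decision process, is PSPACE-hard. Their result leaves open how much of the optimal reward an efficient planner can secure. We study this question for $n$ agents, horizon $h$ and a limit of $L$ units per step, when rewards are nonnegative and an agent can always abstain from the resource.

For every fixed $L\ge1$ and $\varepsilon>0$, we prove that it is PSPACE-complete to distinguish instances in which all $n$ agents can surely earn a unit reward from instances in which at most $n^\varepsilon$ can do so in expectation. The agents have three states, two actions and time-dependent dynamics. Approximation within $n^{1-\varepsilon}$, or within $h^{1/(L+1)-\varepsilon}$, is PSPACE-hard, and safe polynomial-time policies match both exponents. With two states, the corresponding gap problem is in NP. It follows that no safe polynomial-time replanner improves on either exponent unless PSPACE = BPP.

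## 1 INTRODUCTION

A power line or a communication channel can serve only a few users at a time. When those users face uncertain futures, deciding who gets access is a planning problem over their joint state, which is exponentially large. De Nijs and Stuckey [6] formalize it as a Constrained Multi-agent Markov Decision Process (CMMDP). They prove that solving it is PSPACE-hard even for independent agents with binary consumption [6, Theorem 3.3], and turn to replanning to obtain good safe policies quickly.

Their theorem says little about how good such policies can be. In its reduction, all agents but one may use the resource, and a false formula is only guaranteed to cost an exponentially small amount of expected reward. Large approximation gaps can be imported from deterministic packing problems [4, 10, 22], but these give only NP-hardness. On the imported instances a fixed allocation of the resource is optimal, and an integer programming solver would find it. Neither result excludes a planner that uses such a solver to come close to the optimum on every instance.

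In this paper we show that any polynomial improvement over a trivial planner is already PSPACE-hard. Suppose that rewards are nonnegative, that abstaining from the resource is always possible, and that $L$ units are available in each step. Serving only the $L$ most valuable agents loses a factor of at most $n/L$. For every fixed $L$, we prove that achieving a factor $n^{1-\varepsilon}$ is PSPACE-hard. The agents in our reduction have three states and two actions, as in [6], and the limit can be as small as one unit.

The same reduction determines the exponent of the horizon. A factor $O(h^{1/(L+1)})$ is achievable, while a factor $h^{1/(L+1)-\varepsilon}$ is PSPACE-hard. The result extends to limits that grow as $o(\log h)$, for which every constant factor is PSPACE-hard. Limits of order $\log h$ do admit a constant factor. The only deep result that the reduction needs is IP = PSPACE. In particular, it does not use probabilistically checkable proofs.

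Sections 2 and 3 define the model. Section 3.2 proves the main theorem, Section 3.3 extends it, and Section 3.4 shows that it needs three states unless NP = PSPACE. Section 4 gives the matching algorithms, and Section 5 draws consequences for replanning. We discuss related work in Section 6 and conclude in Section 7.

## 2 BACKGROUND

We use the finite-horizon model of [6]. Throughout, $[N]=\{1,\dots,N\}$ and logarithms are to base 2.

*Definition 2.1 (Independent agents).* A system of $n$ independent agents with horizon $h$ specifies, for each $i\in[n]$,

- a finite state set $S_i$ with an initial state, and a finite action set $A_i$,
- transition probabilities $T_i(t,s,a,s')$, and
- rewards $R_i(t,s,a)$, for $t\in[h]$.

Given the joint state and action, the agents make their transitions independently. All data are listed in tables of rational numbers, so the input has length at least $nh$.

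A *policy* chooses a joint action in each step. It may use the entire joint history and may randomize. Its *value* is the expected sum of the rewards of all agents.

## 3 CONSTRAINED SEQUENTIAL DECISION MAKING

The agents interact only through a resource.

*Definition 3.1 (CMMDP).* A CMMDP adds to Definition 2.1 a consumption $C_i(t,s,a)\in\{0,1\}$ and a limit $L_t$ for each step. A policy is *safe* if, with probability one,

$$\sum_{i=1}^n C_i(t,s_{i,t},a_{i,t})\le L_t\qquad\text{for all }t\in[h].$$

We write $V^*$ for the largest value of a safe policy.

Since consumption is binary, we take the limits to be integers. The value $V^*$ satisfies the Bellman recursion over joint states and safe joint actions, and a deterministic policy attains it [16]. To *approximate within $\rho$* is to compute a number in $[V^*/\rho,V^*]$.

Ratios are informative only when the optimum cannot vanish through cancellation. Our algorithms therefore apply to the first class below. Our lower bounds hold for the much smaller second class.

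*Definition 3.2.* A CMMDP is *nonnegative* if all rewards are nonnegative, every agent has a *free* (zero-consumption) action at every time and state, and $L:=\min_tL_t\ge1$. It is *elementary with limit $L\ge 1$* if

- each agent has the actions $0$ (*idle*) and $1$ (*use*), and $C_i(t,s,a)=a$,
- $L_t=L$ for all $t$,
- all transition probabilities lie in $\{0,\frac12,1\}$, and
- the only rewards are paid at step $h$, when each agent receives $0$ or $1$ depending on its state.

An elementary instance is nonnegative, and has $0\le V^*\le n$.

### 3.1 Connections with other constrained models

An elementary CMMDP is a finite-horizon restless bandit with time-dependent arms. Restless bandits are PSPACE-hard [15], and are often described as hard to approximate within any factor, because it is hard to decide whether their optimum is zero [9]. Witter and Hellerstein [19] prove hardness within any factor for a cost-minimization variant. Gaps of this kind cannot be hard for nonnegative CMMDPs, where a factor $n$ is always achievable (Section 4).

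CMMDPs also contain packing problems with $0/1$ matrices. Each item becomes an agent and each constraint a time step, and an agent is paid if it uses the resource in all the steps of its item. Known results on independent sets [10, 22] and packing integer programs [4] thus suggest the factors $n^{1-\varepsilon}$ and $h^{1/(L+1)-\varepsilon}$, and establish them under assumptions about NP. We prove that the same exponents are the thresholds for PSPACE-hardness.

### 3.2 Complexity of approximate planning for CMMDPs

We reduce from stochastic satisfiability [13], in which coin tosses replace the universal quantifiers of a Quantified Boolean Formula (QBF).

*Definition 3.3 (Stochastic formula).* A stochastic formula has the form $\Phi=Q_1x_1\cdots Q_mx_m\,\psi$, where $Q_v\in\{\exists,\mathsf R\}$ and $\psi$ is in conjunctive normal form. The variables are set in order, by a player if $Q_v=\exists$ and by a fair coin if $Q_v=\mathsf R$. The value $\mathrm{val}(\Phi)$ is the largest probability with which the player can satisfy $\psi$.

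For example, $\mathsf Rx_1\exists x_2\,(x_1\vee x_2)\wedge(\neg x_1\vee\neg x_2)$ has value $1$, since the player can choose $x_2=\neg x_1$. With the two quantifiers exchanged, the value is $\frac12$.

We use the theorem that every language in PSPACE has a polynomial-time, public-coin interactive proof that accepts members with probability $1$ and non-members with probability at most $\frac12$ [17, 18]. Its translation into formulas is known; see Condon et al. [5].

**Lemma 3.4.** *Let $\Lambda\in\mathrm{PSPACE}$. Given a word $w$ and an integer $r\ge1$, one can construct in time polynomial in $|w|+r$ a stochastic formula $\Phi$ with $\mathrm{val}(\Phi)=1$ if $w\in\Lambda$, and $\mathrm{val}(\Phi)\le2^{-r}$ otherwise.*

*Proof.* Pad the messages of the interactive proof to fixed lengths. In the order in which they are sent, represent the prover's bits by existential variables and the verifier's coins by random variables. The final verdict is computed by a circuit of polynomial size. Append an existential variable for each gate, with clauses that enforce the gate equations and acceptance. The value of this formula is the optimal acceptance probability. Now conjoin $r$ copies on disjoint variables and concatenate their prefixes. By backward induction, the values multiply. □

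The difficulty in using this lemma is that rewards add up over agents. If one agent supplies a coin and another checks a clause, the planner can cheat by giving up a single agent. We need a construction in which cheating forces it to give up almost all of them.

We therefore let the agents play the formula many times, in separate phases and with changing roles. An agent is paid only if it does its duty in every phase. The roles are assigned so that every sufficiently large set of agents contains, for some phase, all the roles needed to play the formula correctly. That phase is sound whatever the other agents do. Because many agents share each clause, the number of phases stays small.

**Theorem 3.5.** *Fix an integer $L\ge1$ and $\varepsilon\in(0,1)$. For elementary CMMDPs with limit $L$, three states per agent and horizon $h\le n^{L+1+\varepsilon}$, it is PSPACE-complete to distinguish*

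$$V^*=n\qquad\text{from}\qquad V^*\le n^{\varepsilon}.$$

*In particular, on elementary three-state instances with limit $L$, it is PSPACE-hard to approximate $V^*$ within $n^{1-\varepsilon}$, and, if $\varepsilon<1/(L+1)$, within $h^{1/(L+1)-\varepsilon}$.*

The clauses are distributed by the following family of maps. Its construction combines two standard hashing steps [3, 12].

**Lemma 3.6.** *Let $M$ be a power of two and $N\ge2$. In time polynomial in $M$ and $N$, one can construct a list $F$ of at most $8M^{12}\lceil\log N\rceil^3$ maps $f:[N]\to[M]$ such that every $K\subseteq[N]$ with $|K|\ge M^2$ has $f(K)=[M]$ for some $f\in F$.*

*Proof.* Let $d=\lceil\log N\rceil$, and let $q\le2M^4d$ be the least power of two greater than $M^4d$. Associate with the elements $i\in[N]$ distinct polynomials $P_i$ over $\mathbb F_q$, of degree less than $d$ and with coefficients in $\{0,1\}$. Since $M$ divides $q$, there is a map $\chi:\mathbb F_q\to[M]$ whose fibers have equal size. Let $F$ list the $q^3$ maps

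$$i\mapsto\chi\big(aP_i(z)+b\big),\qquad z,a,b\in\mathbb F_q.$$

We may assume $|K|=M^2$. Two distinct polynomials agree in at most $d-1$ points, and $\binom{M^2}{2}(d-1)<q$. So for some $z$, the values $P_i(z)$ with $i\in K$ are distinct. Fix this $z$ and draw $a,b$ uniformly. The images of the elements of $K$ are then uniform and pairwise independent. The number of elements sent to a given $c\in[M]$ has mean $M$ and variance $M-1$. By Chebyshev's inequality, it is zero with probability at most $(M-1)/M^2<1/M$. Hence some choice of $a,b$ misses no $c$. □

We state the reduction with free parameters, so that we can reuse it in Section 3.3.

**Lemma 3.7.** *For every $\Lambda\in\mathrm{PSPACE}$ there is a polynomial $\kappa$ with the following property. Let $w$ be a word, and let $h\ge2$ and $g>L\ge1$ be integers with*

$$g\binom gL\,\kappa\big(|w|+\lceil\log h\rceil\big)\le h.\tag{1}$$

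*In time polynomial in $|w|$ and $h$, one can construct an elementary three-state CMMDP with limit $L$, horizon $h$ and $n$ agents, where $g\le n\le g\,\kappa(|w|+\lceil\log h\rceil)$, such that*

$$w\in\Lambda\ \Rightarrow\ V^*=n,\qquad\qquad w\notin\Lambda\ \Rightarrow\ V^*\le Ln/g.$$

*Proof.* Take $\Phi$ from Lemma 3.4 with $r=2\lceil\log h\rceil$. It has $m\ge1$ variables and clauses numbered $1,\dots,M$. By repeating clauses, make $M$ a power of two. Put $k=M^2$, and take $F$ from Lemma 3.6 with $N=h$. The numbers $m$, $k$ and $|F|$ do not depend on $g$ or $L$, and are polynomially bounded in $|w|+\lceil\log h\rceil$. Choose $\kappa$ so that

$$\kappa\big(|w|+\lceil\log h\rceil\big)\ge3m(k+1)^2|F|.$$

*Agents and roles.* There are $n=g(k+1)$ agents, divided into $k+1$ groups of size $g$. By (1) we have $n\le h$, so the maps in $F$ are defined on all agents. Each agent has the states $0$, $1$ and $\bot$, and starts in $0$. The state $\bot$ is absorbing. An agent *dies* when it enters $\bot$, and is *alive* until then. At step $h$, each living agent receives reward $1$. We call these agents the *survivors*.

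There is one *phase* for each pair $(B,f)$, where $B$ is a set of $L$ agents from a single group and $f\in F$. The number of phases is

$$J=(k+1)\binom gL|F|,$$

and they are run in any fixed order. In phase $(B,f)$, the first agent of $B$ is the *speaker*, and the other $L-1$ members of $B$ are *blockers*. Every agent $i\notin B$ is a *listener*, responsible for clause $f(i)$.

*Transitions.* For each $v=1,\dots,m$ in turn, a phase has one assignment step, followed by one query step $(v,i)$ for each listener $i$. It ends with a closing step. The rules below apply to living agents. An agent keeps its state in every case not listed.

1. **Assignment step $v$.** If $Q_v=\exists$, the speaker moves to the state equal to its action. If $Q_v=\mathsf R$, it moves to $0$ or $1$ with probability $\frac12$ each, whatever its action.
2. **Query step $(v,i)$.**
   - A blocker dies if it idles.
   - The speaker, in state $b$, dies if it idles and clause $f(i)$ contains no literal made true by $x_v=b$.
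   - Listener $i$ moves to state $1$ if it uses the resource.
3. **Closing step.** Every listener in state $0$ dies. All other living agents move to state $0$.

Each transition depends only on the time and on the agent's own state and action, so the agents are independent. Every living agent begins every phase in state $0$.

A phase has $m(n-L+1)+1\le2mn$ steps. By (1),

$$2mnJ+1\le3mnJ=3m(k+1)^2|F|\cdot g\binom gL\le h.$$

So all phases end before step $h$. In the remaining steps no state changes. The instance is elementary, and its tables can be written in time polynomial in $|w|$ and $h$.

*Members of $\Lambda$.* Suppose $\mathrm{val}(\Phi)=1$. In each phase, let the speaker set the existential variables by a strategy that always satisfies $\psi$. In query step $(v,i)$, all blockers use the resource. If the speaker's value for $x_v$ makes a literal of clause $f(i)$ true, listener $i$ uses the resource, and otherwise the speaker does. All other actions are idle.

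Each query step consumes exactly $L$ units, and every other step at most one, so this policy is safe. No speaker or blocker dies. Every clause is satisfied by some variable, so every listener reaches state $1$ before the closing step. All agents survive, and $V^*=n$.

*Non-members of $\Lambda$.* Suppose $\mathrm{val}(\Phi)\le h^{-2}$, and fix any safe policy. Attach an independent fair coin to each assignment step of a random variable, and let it determine the speaker's move if the speaker is alive. For each phase define $y\in\{0,1\}^m$ as follows. If $Q_v=\exists$, then $y_v$ is the speaker's action in assignment step $v$. If $Q_v=\mathsf R$, then $y_v$ is the coin of that step. Thus $y$ is defined even if the speaker dies. Call the phase *successful* if $y$ satisfies $\psi$.

Each coin is independent of everything that precedes it. So the value of the formula that remains after substituting $y_1,\dots,y_v$ is a supermartingale in $v$: an existential choice cannot increase it, and a coin preserves it in expectation. A given phase is therefore successful with probability at most $\mathrm{val}(\Phi)$. As $J\le h$, the probability that some phase is successful is at most $1/h$.

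We claim that a run with at least $L(k+1)$ survivors has a successful phase. In such a run, some group contains a set $B$ of $L$ survivors. At least $Lk\ge k$ survivors lie outside $B$. By Lemma 3.6, some $f\in F$ maps these onto $[M]$. Consider phase $(B,f)$ and any clause $c$, and choose a surviving listener $i$ with $f(i)=c$.

Listener $i$ survived the closing step, so it used the resource in some query step $(v,i)$. The $L-1$ blockers survived, so they also used it in that step. By safety, the speaker idled. The speaker was in state $y_v$ and did not die, so $x_v=y_v$ satisfies clause $c$. Since $c$ was arbitrary, the phase is successful, which proves the claim.

The value of the policy is the expected number of survivors. By the claim, it is at most

$$L(k+1)-1+\frac nh\le L(k+1)=\frac{Ln}{g}.\qquad\square$$

*Proof of Theorem 3.5.* For hardness we may decrease $\varepsilon$, so let $\varepsilon=1/u$ for an integer $u$. Let $\Lambda$ be the set of true QBFs, and fix an integer $c>\deg\kappa$. Set

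$$g=|w|^{cu},\qquad h=g^{L+1}|w|^c=g^{L+1+\varepsilon}.$$

Both are polynomial in $|w|$. For all long enough $w$, we have $g>L$ and

$$L\,\kappa\big(|w|+\lceil\log h\rceil\big)\le|w|^c=g^\varepsilon.$$

Since $g\binom gL\le g^{L+1}$, condition (1) holds. The instance of Lemma 3.7 has $h\le n^{L+1+\varepsilon}$. Its value is $n$ if $w\in\Lambda$, and at most $Ln/g\le g^\varepsilon\le n^\varepsilon$ otherwise.

For membership in PSPACE, evaluate the Bellman recursion depth first. Its depth is $h$, and each level stores a constant number of joint states, joint actions and partial sums. If $D$ is the product of the denominators in the input, every value is a multiple of $D^{-(nh+1)}$, and so has polynomial length.

Finally, apply the first statement with $\varepsilon/2$ in place of $\varepsilon$. The gap is at least $n^{1-\varepsilon/2}>n^{1-\varepsilon}$. If $\varepsilon<1/(L+1)$, these instances also satisfy

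$$h^{1/(L+1)-\varepsilon}\le n^{(L+1+\varepsilon/2)(1/(L+1)-\varepsilon)}\le n^{1-\varepsilon}.\tag{2}$$

This proves both approximation statements. □

The theorem also has an additive form, which is unaffected by shifting the rewards. On elementary instances, answering $n/2$ estimates $V^*$ with error at most $n/2$. For every fixed $\varepsilon\in(0,\frac12)$, achieving error $(\frac12-\varepsilon)n$ is PSPACE-hard.

### 3.3 Growing limits, sharper factors and stationary agents

Lemma 3.7 allows the limit to grow with the horizon.

**Corollary 3.8.** *Let $\ell(h)\ge1$ be an integer function, computable in time polynomial in $h$, with $\ell(h)=o(\log h)$. For every $\varepsilon\in(0,1)$, it is PSPACE-hard to approximate $V^*$ within $h^{(1-\varepsilon)/(\ell(h)+1)}$ on elementary three-state CMMDPs with limit $\ell(h)$. In particular, every constant factor is PSPACE-hard.*

*Proof.* We may take $\varepsilon$ rational. Let $h=|w|^c$, with $c$ so large that $\kappa(|w|+\lceil\log h\rceil)\le h^{\varepsilon/2}$ for long $w$. Put $L=\ell(h)$, $X=h^{(1-\varepsilon)/(L+1)}$, $G=\lfloor X\rfloor+1$ and $g=LG$. Since $\binom gL\le(eG)^L$ and $G\le2X$,

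$$g\binom gL\le L(2e)^{L+1}h^{1-\varepsilon}=h^{1-\varepsilon+o(1)}.$$

Thus (1) holds for long $w$. The gap is at least $g/L=G>X$, and $X$ tends to infinity. □

Under a stronger assumption, the slack in the exponents shrinks to a polylogarithmic factor. The assumption below follows from the Exponential Time Hypothesis.

**Corollary 3.9.** *Suppose that, for some $\delta>0$, QBFs of length $s$ cannot be decided in deterministic time $2^{O(s^\delta)}$. For every fixed $L\ge 1$ there is a constant $c$ such that no deterministic polynomial-time algorithm approximates $V^*$ within $O(n/\log^cn)$, or within $O(h^{1/(L+1)}/\log^ch)$, on elementary three-state CMMDPs with limit $L$.*

*Proof.* We may take $\delta$ rational. Let $h=2^{\lceil|w|^\delta\rceil}$. For some integer $c$ and all long $w$, the value of $\kappa$ in (1) is at most $Z=\log^{c-1}h$. The choice $g=\lfloor(h/Z)^{1/(L+1)}\rfloor$ satisfies (1). The gap $g/L$ is at least $n/(LZ)$, and at least $h^{1/(L+1)}/(2LZ)$. Also $\log n=\Theta(\log h)$, because $g\le n\le h$. For long $w$, the gap therefore exceeds both stated factors. Either algorithm would decide $w$ in time polynomial in $h$, which is $2^{O(|w|^\delta)}$. □

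Dependence on time can be traded for more states. A *restless bandit* has explicitly given, fully observed, time-homogeneous arms with two actions each, and an infinite horizon.

**Corollary 3.10.** *Fix $L\ge1$ and $\varepsilon\in(0,1)$. For restless bandits with $n$ arms and rewards in $\{0,1\}$, it is PSPACE-hard to approximate the optimal reward within $n^{1-\varepsilon}$. This holds for average reward and for every fixed discount factor $\beta\in(0,1)$, whether at most $L$ or exactly $L$ arms are active in each step.*

*Proof.* Give each agent the states $(t,s)$ with $t\in[h]$. Make the states with $t=h$ absorbing, and let them pay their final reward in every step. The average reward of a policy is then its expected number of survivors. Its discounted reward is that number times $\beta^{h-1}/(1-\beta)$.

Requiring exactly $L$ active arms cannot increase the optimum. The policy for members of $\Lambda$ already uses $L$ units in each query step. In any other step at most one agent's action matters, so other agents can take up the unused units. □

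### 3.4 The number of states

One of the three states records failure, and the other two hold a bit. Theorem 3.5 cannot be proved with fewer states unless NP = PSPACE.

**Proposition 3.11.** *For elementary CMMDPs with at most two states per agent, deciding whether $V^*=n$ is in NP.*

*Proof.* A certificate is a table $x_{i,t}\in\{0,1\}$ with $\sum_ix_{i,t}\le L$ for all $t$, such that each agent $i$ can surely earn its reward using only actions $a\le x_{i,t}$. Single-agent dynamic programming checks this in polynomial time, and a certificate implies $V^*=n$.

For the converse, we order each agent's states at each time, working backward. At time $h$, order them by reward. Given the order at time $t+1$, define

$$\nu_{i,t}(s,x)=\max_{a\le x}\ \min\{s':T_i(t,s,a,s')>0\},\qquad x\in\{0,1\}.$$

We have $\nu_{i,t}(s,0)\le\nu_{i,t}(s,1)$. With two states there are only three such pairs of values, and they form a chain in the componentwise order. Order the states at time $t$ by their pairs, breaking all ties arbitrarily. Then $\nu_{i,t}(s,x)$ is nondecreasing in $s$.

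Suppose $V^*=n$, and fix a deterministic optimal policy. Consider the run in which every agent always moves to its lowest possible successor. By independence this run has positive probability, so it is safe and all agents earn their reward in it. Let $s_{i,t}$ be its states and $x_{i,t}$ its actions. Then $s_{i,t+1}\le\nu_{i,t}(s_{i,t},x_{i,t})$.

Now let agent $i$, in state $s$ at time $t<h$, take an action attaining $\nu_{i,t}(s,x_{i,t})$, and idle at time $h$. If $s\ge s_{i,t}$, every possible successor is at least

$$\nu_{i,t}(s,x_{i,t})\ge\nu_{i,t}(s_{i,t},x_{i,t})\ge s_{i,t+1}.$$

By induction the agent surely ends in a state at least $s_{i,h}$, and earns its reward. So $x$ is a certificate. □

## 4 SAFE SOLUTIONS AND MATCHING APPROXIMATIONS

We now verify that the exponents of Section 3 cannot be increased. The algorithms adapt familiar packing arguments, and allow any numbers of states and actions.

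**Proposition 4.1.** *For every nonnegative CMMDP, one can compute in polynomial time a safe randomized policy whose value is at least $V^*/\rho$, and an approximation of $V^*$ within $\rho$, where*

$$\rho=\min\Big\{\max\{1,n/L\},\ 16\big\lceil h^{1/(L+1)}\big\rceil\Big\}.$$

*Proof.* We give one policy for each term.

*Serving the best agents.* Let $U_i$ be the optimal value of agent $i$ without constraints, so that $V^*\le\sum_iU_i$. Let the $\min\{L,n\}$ agents with the largest $U_i$ follow their optimal policies, while the others take free actions. This is safe, and earns at least $\min\{1,L/n\}\sum_iU_i$.

*Repairing the relaxation.* Solve the occupancy linear program [1; 6, Algorithm 1], which imposes the limits only in expectation. Its optimum satisfies $V_{\rm LP}\ge V^*$. It yields single-agent Markov policies $\pi_i$ whose values sum to $V_{\rm LP}$, and whose expected consumptions at time $t$ sum to at most $L_t$.

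Put $H=\lceil h^{1/(L+1)}\rceil$ and $p=1/(6H)$. Enroll each agent independently with probability $p$. In step $t$, proceed as follows.

1. Each enrolled agent that has not retired draws an action from $\pi_i$. If the action consumes the resource, the agent makes a *request* and adds $1/L_t$ to its *load*, which is initially zero.
2. If there are at most $L_t$ requests, grant them all. Otherwise, grant only the request of a requester with the largest load, and retire the other requesters.
3. Retired and unenrolled agents take free actions. The others take the actions they drew.

This policy is safe. To analyze it, draw an independent *ideal run* of $\pi_i$ for each agent, and let an enrolled agent follow that run until it retires. Condition on agent $i$ being enrolled, and on its ideal run. Put $\theta=4ph$, and consider two events.

The first is that some other enrolled agent has a final ideal load greater than $\theta$. The expected ideal loads of all agents sum to at most $h$. By Markov's inequality, this event has probability at most $ph/\theta=\frac14$.

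The second concerns the times $t$ at which the ideal run of $i$ makes a request that leaves its load at most $\theta$. The event is that, at one of these times, at least $L_t$ other enrolled agents make ideal requests. The number of those requests is a sum of independent indicators with mean at most $pL_t$. Writing $K=L_t$, it is at least $K$ with probability at most

$$\frac{(pK)^K}{K!}\le(ep)^K\le\frac{(2ep)^L}{2K}.$$

Here we used $2ep\le1/H\le 1$, $K\ge L$ and $2^K\ge2K$. The sum of $1/L_t$ over the times in question is at most $\theta$. So the second event has probability at most

$$\tfrac12\theta(2ep)^L=\frac{h(2ep)^{L+1}}e\le\frac1e.$$

If neither event occurs, agent $i$ never retires. While its load is at most $\theta$, fewer than $L_t$ others compete with its requests. Afterwards its load is strictly the largest. The agent thus completes its ideal run with conditional probability at least $1-\frac14-\frac1e>\frac38$. Since rewards are nonnegative, the policy earns at least $\frac38pV_{\rm LP}=V_{\rm LP}/(16H)$.

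Both lower bounds on the reward are computable and are at most $V^*$. Return the larger one, together with its policy. □

For $L=\Omega(\log h)$, the factor $\rho$ is bounded by a constant. By Corollary 3.8, a constant factor is PSPACE-hard for every efficiently computable limit of smaller order.

## 5 CONSEQUENCES FOR REPLANNING

A replanner never reports $V^*$, and never writes down a complete policy. The lower bound still applies to it, by a simulation argument like that of [14, Appendix A]. Call a *controller* any randomized polynomial-time algorithm that maps an instance and a history to the next joint action.

**Corollary 5.1.** *Fix $L\ge1$ and $0<\varepsilon<1/(L+1)$. Let $\rho$ be either $n^{1-\varepsilon}$ or $h^{1/(L+1)-\varepsilon}$, and consider elementary three-state CMMDPs with limit $L$.*

1. *If a safe controller earns at least $V^*/\rho$ on every instance, then $\mathrm{PSPACE}=\mathrm{BPP}$. If it does so with an NP oracle, then $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$.*
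2. *If every instance has a safe policy of value at least $V^*/\rho$ that is computed by a polynomial-size circuit from the history and random bits, then $\mathrm{PSPACE}=\mathrm{MA}$.*

*Proof.* Use the instances of Theorem 3.5 with parameter $\varepsilon/2$. By (2), the assumed policy earns at least $n^\varepsilon$ when $V^*=n$. In the other case, no safe policy earns more than $n^{\varepsilon/2}$. For large $n$, these numbers differ by at least $1$.

Total rewards lie in $[0,n]$. By Chebyshev's inequality, $O(n^2)$ simulated runs estimate the value of a policy to within $\frac13$, with probability at least $\frac23$. This separates the two cases and proves the first statement.

For the second, the prover sends the circuit and the verifier simulates it, replacing any unsafe joint action by the all-idle action. Every circuit then defines a safe policy, so the test is sound. The reverse inclusions in PSPACE are standard. □

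The first statement covers conditional replanning [6] whenever its replanning steps take polynomial time. It also covers controllers that solve a polynomial-size mixed-integer program, such as the preallocation program of [20], in every step. Each consequence in the corollary would collapse the polynomial hierarchy. These are worst-case statements, and do not conflict with good performance on particular domains.

## 6 RELATED WORK

The closest result is the theorem of De Nijs and Stuckey [6]. We retain its ideas of letting agents hold truth values and of testing clauses through the resource limit. The additions are the rotation of roles and the sharing of each clause among many agents, which together make the test survive the loss of almost all agents.

Condon et al. [5] prove PSPACE-hardness of approximation for several stochastic problems, and Lemma 3.4 belongs to their line of work. Papadimitriou et al. [14] and Braverman et al. [2] build on it to prove that online stochastic matching is PSPACE-hard to approximate within some constant. Zuckerman [21, 22] uses dispersers to amplify gaps for independent set. Lemma 3.6 plays a similar part here. Liberatore [11] gives complexity-theoretic obstacles to small policy circuits for succinctly described MDPs.

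Dean, Goemans and Vondrák [8] study stochastic packing, where an item's size is revealed when it is chosen. They give approximation algorithms with factors polynomial in the number of constraints, and prove PSPACE-hardness results for optimal adaptive policies. The separation of small and large loads in Section 4 follows this packing literature. Reducing expected consumption to control violations was proposed for CMMDPs by De Nijs et al. [7]. Guha, Munagala and Shi [9] obtain constant factors for structured restless bandits. Corollary 3.10 shows that nonnegative rewards alone do not permit such guarantees unless P = PSPACE.

## 7 CONCLUSION

For nonnegative CMMDPs with a fixed limit $L$, polynomial-time planners can achieve the factors $O(n)$ and $O(h^{1/(L+1)})$. Improving either exponent is PSPACE-hard, even for agents with three states and two actions. The hardness extends to online replanning, including replanning with an NP oracle, unless the polynomial hierarchy collapses. Substantially better guarantees must therefore rely on further structure in the agents, or on a more plentiful resource. Proposition 3.11 concerns only whether all agents can be paid, and we leave open the threshold for PSPACE-hardness of approximation with two-state agents.
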